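\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{framed}
\newtheorem{observation}{Observation}

\begin{document}

\title{A Short Proof for the Geometric Mechanism and a Corrected Upper Bound for Influential Agent Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Geometric Mechanism}
\institute{}
\maketitle

\begin{abstract}
A planner wants to select an agent with large progeny in a directed acyclic graph, but agents can hide their out-edges. The main theorem of Zhang, Zhang and Zhao (2021) states that their Geometric Mechanism is incentive compatible (IC), is fair, and obtains at least half of the maximum progeny in expectation. We derive this theorem in full from one elementary observation, without the structural lemmas of the original proof. The same paper also claims that no IC and fair mechanism has a ratio above $1/(1+\ln 2)$. We show that this claim is false as stated, by giving an IC and fair mechanism that exceeds it by a very small margin. We then give a short proof of that bound under an additional equality constraint, which the original argument imposes in its last step. Without the constraint, we prove an upper bound of $2/3$ for IC and fair mechanisms.
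\end{abstract}

\section{Introduction}
In a citation or referral network, the influence of an agent can be measured by her progeny, the number of agents who follow her directly or indirectly. If the agent with the largest progeny wins a prize, one of her followers may overtake her by concealing a link. An incentive compatible mechanism makes such concealment useless, and we ask how much expected progeny it can guarantee.

Zhang, Zhang and Zhao~\cite{ZZZ21} studied this question in directed acyclic graphs (DAGs). Their main result (Theorems~1 and~2 there) is that the Geometric Mechanism is IC and fair and has approximation ratio $1/2$. The mechanism selects only among the influential agents, those who would rank first after hiding all their out-edges. The proof begins with two arguments by contradiction, which show that the influential agents lie on one path and that this path ends at the best agent. Both the incentive analysis and the approximation analysis then use the path.

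Zhao, Zhang and Zhao~\cite{ZZZ23} later reached the ratio $1/(1+\ln 2)$ with a logarithmic mechanism, quoting the same structural results. They concluded that this ratio is optimal, relying on the upper bound in Theorem~3 of~\cite{ZZZ21}. We know of no other proof of the theorems of~\cite{ZZZ21}.

\subsection{Our Contributions}
We show that the main theorem does not need the path. It is enough to know that an agent with progeny $p$ can lower any progeny by at most $p$, and cannot change one that is at most $p$ (Observation~\ref{ob:drop}). This single fact replaces all three observations of~\cite{ZZZ21}, and after it the proof never refers to reachability again. We keep two ideas from the original proof: hiding can only enlarge the set of influential agents behind the one who hides, and every influential agent has at least half of the maximum progeny. The complete argument consists of Observation~\ref{ob:drop} and the proof of Theorem~\ref{thm:main}.

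The upper bound of~\cite{ZZZ21} cannot be proved as stated, because it is false. Theorem~\ref{thm:counter} gives an IC and fair mechanism for all DAGs with ratio about $0.590624$, whereas $1/(1+\ln 2)\approx 0.590616$. The bound does hold for IC and fair mechanisms that are also \emph{bonus-free}. This means that an influential agent loses nothing by hiding all her edges, as long as this makes no new agent influential. Theorem~\ref{thm:upper} proves the corrected bound by one summation by parts. It also gives the bound $2/3$ for all IC and fair mechanisms.

\subsection{Other Related Work}
\subsubsection{Selection by in-degree.}
Alon et al.~\cite{AFPT11} introduced approximate strategyproof selection in graphs, with in-degree as the objective. Olckers and Walsh~\cite{OW22} survey the subsequent work.

\subsubsection{Selection by progeny.}
Babichenko, Dean and Tennenholtz~\cite{BDT18,BDT20} studied the stronger requirement that an agent's probability be independent of her own edges. For forests they obtained the ratio $1/\ln 16$ and the upper bound $4/5$~\cite{BDT20}. The influential set, its path structure, the factor-two bound on its progenies and the use of telescoping probabilities all appear there for forests.

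\section{The Model}
We use the model of~\cite{ZZZ21}, written in terms of graphs rather than report profiles. Let $G=(N,E)$ be a DAG on $N=\{1,\dots,n\}$. Agent $j$ \emph{reaches} agent $i$ if there is a directed path from $j$ to $i$, possibly of length zero. Let $P_i$ be the set of agents who reach $i$. The \emph{progeny} of $i$ is $p_i=|P_i|$, and $p^*=\max_i p_i$.

We write $i\succ j$, and say that $j$ is \emph{behind} $i$, if $p_i>p_j$, or if $p_i=p_j$ and $i<j$. The first agent in this order is the \emph{leader}. An agent \emph{hides} edges by deleting some of her own out-edges, and $G^i$ is the graph obtained when $i$ hides all of them.

\begin{definition}
A \textbf{selection mechanism} assigns to every DAG $G$ probabilities $x_i(G)\ge0$ with $\sum_i x_i(G)\le1$. It is \textbf{incentive compatible (IC)} if $x_i(G)\ge x_i(G')$ whenever $i$ can turn $G$ into $G'$ by hiding edges. It has \textbf{approximation ratio} $r$ if $\sum_i x_i(G)p_i\ge rp^*$ for every $G$.
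\end{definition}

\begin{definition}
Agent $i$ is \textbf{influential} in $G$ if she is the leader of $G^i$. The \textbf{influential set} is $S(G)=\{s_1,\dots,s_m\}$, listed so that $s_1\succ\dots\succ s_m$ in $G$.
\end{definition}

\begin{definition}
A mechanism is \textbf{fair} if $x_{s_1}(G)=x_{s_1}(G')$ whenever $G$ and $G'$ have the same agents, the same influential set $\{s_1,\dots,s_m\}$, and the same subgraph induced by the agents who reach $s_1$.
\end{definition}

The main theorem uses only the following property of DAGs.

\begin{observation}\label{ob:drop}
When agent $i$ hides edges, every progeny drops by an amount between $0$ and $p_i$. A progeny that is at most $p_i$, including her own, does not change.
\end{observation}
\begin{proof}
No path is created. A destroyed path to an agent $k$ uses an out-edge of $i$, so it starts in $P_i$. If there is such a path, then $P_k$ contains both $P_i$ and $k$, and $k\notin P_i$ by acyclicity. Hence $p_k>p_i$. \qed
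\end{proof}

\section{Geometric Mechanism}
The mechanism of~\cite{ZZZ21} selects $s_j$ with probability $2^{-(m-j+1)}$. Equivalently, it runs as follows.

\begin{framed}
\noindent\textbf{Geometric Mechanism}
\begin{enumerate}
\item Toss a fair coin for each of $s_m,s_{m-1},\dots,s_1$, in this order.
\item Select the first agent whose coin shows heads. If there is none, select nobody.
\end{enumerate}
\end{framed}

Thus an influential agent with $b$ influential agents behind her is selected with probability $2^{-b-1}$.

\begin{example}
On the path $1\to2\to3\to4\to5$, the influential agents are $3$, $4$ and $5$. Their probabilities are $1/2$, $1/4$ and $1/8$. If agent $4$ hides her edge, agent $2$ becomes influential, and the probability of agent $4$ falls to $1/8$.
\end{example}

\begin{theorem}[Theorems 1 and 2 of~\cite{ZZZ21}]\label{thm:main}
On DAGs, the Geometric Mechanism is IC and fair, and its worst-case ratio is exactly $1/2$.
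\end{theorem}

\begin{proof}
\textbf{Incentive Compatibility.}
Let $i$ turn $G$ into $G'$ by hiding edges. Since $(G')^i=G^i$, she is influential in both graphs or in neither. So it suffices to show the following.
\begin{quote}
$(\ast)$ An influential agent $j$ behind $i$ keeps her progeny, stays behind $i$, and stays influential.
\end{quote}
By Observation~\ref{ob:drop}, neither $p_i$ nor $p_j$ changes, which gives the first two claims. Consequently $j$ has the same progeny in $G^j$ and in its subgraph $(G')^j$. She is the leader of the former, so she is the leader of the latter.

\smallskip\noindent
\textbf{Fairness.}
The probability $x_{s_1}=2^{-m}$ depends only on $|S(G)|$.

\smallskip\noindent
\textbf{Approximation Ratio.}
By Observation~\ref{ob:drop}, the leader of $G$ changes no progeny by hiding edges. She is therefore influential, and $p_{s_1}=p^*$. Any influential agent $i$ is the leader of $G^i$, where $s_1$ still has progeny at least $p^*-p_i$. Hence $p_i\ge p^*-p_i$, that is,
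\begin{equation}\label{eq:half}
p_i\ge p^*/2\qquad\text{for all } i\in S(G).
\end{equation}
Selecting $s_1$ and selecting nobody are equally likely, so these two outcomes are worth $p^*/2$ on average. Every other outcome is worth at least $p^*/2$ by~\eqref{eq:half}. The ratio is thus at least $1/2$, with equality when $n=1$. \qed
\end{proof}

\section{Upper Bound and Related Discussions}
Theorem~3 of~\cite{ZZZ21} asserts that $r\le1/(1+\ln2)$ for every IC and fair mechanism. We first prove a corrected statement, and then show that the original one fails. In this section we do use the path structure found in~\cite{BDT20,ZZZ21}, so we include a proof.

\begin{observation}\label{ob:chain}
If $i$ is influential and $k\succ i$, then $P_i\subsetneq P_k$.
\end{observation}
\begin{proof}
By hiding all her edges, $i$ overtakes $k$ without changing $p_i$. So she destroys a path to $k$, and in particular she reaches $k$. The inclusion is strict because $k\notin P_i$ by acyclicity. \qed
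\end{proof}

\subsection{Upper Bound}
\begin{definition}
A mechanism is \textbf{bonus-free} if $x_i(G)=x_i(G^i)$ whenever $i\in S(G)$ and $S(G^i)\subseteq S(G)$.
\end{definition}

For such $i$ and $G$, the influential agents behind $i$ are the same in $G$ and $G^i$ and have the same progenies, by $(\ast)$ and Observation~\ref{ob:chain}. These progenies and $p_i$ determine $x_i$ in the Geometric Mechanism and in the logarithmic mechanism of~\cite{ZZZ23}, so both are bonus-free. The latter is IC and fair and has ratio $1/(1+\ln2)$~\cite[Section~3]{ZZZ23}. Hence part~(a) below is tight.

\begin{theorem}\label{thm:upper}
Let an IC and fair mechanism have approximation ratio $r$.
\begin{enumerate}
\item[(a)] If the mechanism is bonus-free, then $r\le1/(1+\ln2)$.
\item[(b)] In any case, $r\le2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the graphs of~\cite{ZZZ21}. Fix $k\ge3$ and $n=2k-1$. For $k\le j\le n$, let $G_j$ have the edges $(l,k)$ for $l<k$ and the path $k\to k+1\to\dots\to j$, with the remaining agents isolated. Agent $i$ has progeny $i$ if $k\le i\le j$, and progeny $1$ otherwise.

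For $k\le i\le j$ we have $S(G_j^i)=\{k,\dots,i\}$. Indeed, when an agent $l$ in this range hides her edge, smaller-numbered agents have progeny below $l$, and larger-numbered ones have progeny at most $n-l<k$. Any other agent remains behind $k$ after hiding. Taking $i=j$ gives $S(G_j)=\{k,\dots,j\}$.

Fairness therefore applies to $G_j^i$ and $G_i$, which both have leader $i$. Writing $a_i=x_i(G_i)$, we obtain
\begin{equation}\label{eq:link}
x_i(G_j)\ \ge\ x_i(G_j^i)\ =\ a_i\qquad(k\le i\le j\le n).
\end{equation}

(a) For a bonus-free mechanism, \eqref{eq:link} is an equality. The agents of progeny $1$ contribute at most $1$ to the expected progeny in $G_j$, so
\[
W_j:=\sum_{i=k}^{j} i\,a_i\ \ge\ rj-1 .
\]
Now sum the probabilities in $G_n$, using $\frac1i=\frac1n+\sum_{j=i}^{n-1}\frac1{j(j+1)}$:
\[
1\ \ge\ \sum_{i=k}^n a_i\ =\ \frac{W_n}{n}+\sum_{j=k}^{n-1}\frac{W_j}{j(j+1)}
\ \ge\ r\Bigl(1+\sum_{j=k+1}^{2k-1}\frac1j\Bigr)-\frac1k .
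\]
As $k\to\infty$, the right side tends to $r(1+\ln2)$.

(b) We compare two graphs, as in~\cite[Proposition~3]{BDT20}. The graph $G_k$ gives $a_k\ge r-1/k$. By~\eqref{eq:link}, the graph $G_n$ gives $rn\le n-(n-k)a_k$. Dividing by $n$ and letting $k\to\infty$ yields $r\le1-r/2$. \qed
\end{proof}

The argument in~\cite{ZZZ21} also obtains the inequalities~\eqref{eq:link}, and in its last step asserts that the best solution makes them equalities. This is not so. In $G_j$, give probability $2/3$ to agent $k$ and, if $j>k$, a further $1/3$ to agent $j-1$. Then $a_k=2/3$ and $a_i=0$ for $i>k$, so $x_i(G_j)\ge a_i$ always holds. The expected progeny is $2k/3$ for $j=k$ and $(2k+j-1)/3\ge2j/3$ for $j>k$. These constraints therefore give no bound below $2/3$.

\subsection{A Counterexample to the Unrestricted Bound}
To refute the statement itself, we need a mechanism defined on all DAGs. We start from a linear variant of the telescoping probabilities of~\cite{BDT20,ZZZ23} and add small bonuses. One goes to the last influential agent. Another goes to the last one whose progeny is at least $0.9p^*$. To preserve IC, every influential agent may also claim this second bonus with $p^*$ replaced by her own progeny, or by the largest progeny she reaches through any one of her edges.

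Write $q_j=p_{s_j}$ and $q_{m+1}=0$. By Observation~\ref{ob:chain} and~\eqref{eq:half},
\[
p^*=q_1>q_2>\dots>q_m\ge q_1/2 .
\]
Let $h(v)$ be the largest progeny among the agents that $v$ reaches. For $1\le j\le m$, put
\[
d_j=1-\frac{q_{j+1}}{q_j},\qquad H_j=\{q_j\}\cup\{h(v):(s_j,v)\in E\}.
\]
Every influential agent reaches $s_1$, so $q_1\in H_j$ for all $j$. The leader has no out-edges, since an agent she followed would have larger progeny. So $H_1=\{q_1\}$.

\begin{framed}
\noindent\textbf{Bonus Mechanism}
\begin{enumerate}
\item Mark $s_j$ if $q_{j+1}<0.9\,h\le q_j$ for some $h\in H_j$.
\item Give $s_j$ the weight
\[
w_j=2000\,d_j+\mathbf 1[q_{j+1}=0]+\mathbf 1[s_j\text{ is marked}].
\]
\item Select $s_j$ with probability $w_j/Z$, where $Z=2000(1+\ln2)+3$. All other agents get probability $0$.
\end{enumerate}
\end{framed}

Note that $s_m$ is always marked, through $h=q_m$. Also, exactly one agent is marked through $h=q_1$, because the intervals $(q_{j+1},q_j]$ partition $(0,q_1]$.

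\begin{theorem}\label{thm:counter}
On DAGs, the Bonus Mechanism is a selection mechanism, is IC and fair, and has approximation ratio
\[
\frac{2000+1.8}{2000(1+\ln2)+3}\ >\ \frac1{1+\ln2}.
\]
\end{theorem}

\begin{proof}
The displayed inequality is equivalent to $1.8(1+\ln2)>3$, that is, to $\ln2>2/3$.

\smallskip\noindent
\textbf{Feasibility.}
We must show $\sum_jw_j\le Z$. Call $j$ \emph{extra} if $j<m$ and $s_j$ is marked through some $h\ne q_1$. An extra index satisfies $j\ge2$, since $H_1=\{q_1\}$. For such $j$ and $h$, we claim that
\begin{equation}\label{eq:gap}
h\le 2q_{j-1}-q_j .
\end{equation}
This is clear if $h=q_j$. Otherwise $h=h(v)=p_t$, where $(s_j,v)\in E$ and $v$ reaches $t$. Let $u=s_{j-1}$. Agent $v$ does not reach $u$, since she would then reach $s_1$ and we would have $h=q_1$. By Observation~\ref{ob:chain}, $P_{s_j}\subsetneq P_u$, so $u$ does not reach $s_j$. Hence in $G^u$ every member of $P_{s_j}$ still reaches $t$, through the edge $(s_j,v)$.

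When $u$ hides all her edges, $t$ can therefore lose only the $q_{j-1}-q_j$ members of $P_u\setminus P_{s_j}$. She is left with progeny at most $q_{j-1}$, because $u$ is the leader of $G^u$. This proves~\eqref{eq:gap}.

Since $2q_{j-1}-q_j\le q_{j-1}^2/q_j$, the marking condition now gives
\[
0.9>\frac{q_{j+1}}{h}\ge\frac{q_{j+1}\,q_j}{q_{j-1}^2}=(1-d_j)(1-d_{j-1})^2\ge1-d_j-2d_{j-1}.
\]
By the Cauchy--Schwarz inequality,
\[
1<100\,(d_j+2d_{j-1})^2\le500\,(d_j^2+d_{j-1}^2).
\]
Summing over the extra indices shows that there are at most $1000\sum_{j<m}d_j^2$ of them. At most two other agents are marked, and $d_m=1$. Using $d+d^2/2\le-\ln(1-d)$ for $0\le d<1$, we get
\[
\sum_{j=1}^m w_j\le2003+2000\sum_{j<m}\Bigl(d_j+\frac{d_j^2}{2}\Bigr)\le2003+2000\ln\frac{q_1}{q_m}\le Z .
\]

\smallskip\noindent
\textbf{Incentive Compatibility.}
By hiding edges, an agent changes neither her progeny nor whether she is influential. Let $i=s_j$. For fixed $q_j$, her weight is nonincreasing in $q_{j+1}$ and cannot grow when $H_j$ shrinks. The number $q_{j+1}$ is the largest progeny of an influential agent behind her, or $0$ if there is none. By $(\ast)$, she cannot decrease it.

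It remains to check that $h(v)$ is unchanged for every edge $(i,v)$ that she keeps, so that $H_j$ can only shrink. By acyclicity, no path from $v$ visits $i$, so $v$ reaches the same agents as before. Each of these agents could lose only members of $P_i$, and all members of $P_i$ still reach her through $(i,v)$. So her progeny is unchanged.

\smallskip\noindent
\textbf{Fairness.}
As $H_1=\{q_1\}$, the weight $w_1$ depends only on $q_1$ and $q_2$. Every path to an influential agent lies inside $P_{s_1}$. So both numbers are determined by $S(G)$ and the subgraph induced by $P_{s_1}$.

\smallskip\noindent
\textbf{Approximation Ratio.}
We have $\sum_jd_jq_j=\sum_j(q_j-q_{j+1})=q_1$. Both indicators equal $1$ for $s_m$, and they contribute $2q_m$ to $\sum_jw_jq_j$. If $q_m\ge0.9q_1$, this contribution is at least $1.8q_1$. Otherwise it is at least $q_1$, and the agent marked through $h=q_1$ is a different agent, whose mark contributes at least $0.9q_1$ more. In both cases $\sum_jw_jq_j\ge(2000+1.8)\,p^*$. \qed
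\end{proof}

It follows that the logarithmic mechanism is optimal among IC, fair and bonus-free mechanisms. Contrary to Corollary~1 of~\cite{ZZZ23}, it is not optimal among all IC and fair mechanisms. Its approximation guarantee is unaffected.

\subsection{Open Questions}
\subsubsection{The optimal ratio.}
The best ratio of IC and fair mechanisms is strictly above $1/(1+\ln2)$ and at most $2/3$. We chose the constants of the Bonus Mechanism for ease of checking, and we do not know the exact value.

\subsubsection{Root mechanisms and fairness.}
Zhang et al.~\cite{ZZZ21} conjectured that the optimal ratio of IC mechanisms is not reduced by selecting only influential agents, nor by requiring fairness. The Bonus Mechanism obeys both restrictions, so it settles neither conjecture.

\section{Conclusion}
The guarantees of the Geometric Mechanism follow from one bound on how hiding edges changes progenies, with no analysis of the shape of the influential set. The bound $1/(1+\ln2)$ also has a short proof for IC, fair and bonus-free mechanisms. It fails without the last condition, because incentive compatibility allows a mechanism to reward an agent strictly for reporting an edge.

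\end{document}
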